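# A Short Analysis of Asynchronous Distributed Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Async-KernelUCB (Li et al., 2023) lets $N$ clients learn a kernelized contextual bandit without synchronization. Its regret has leading order $\sqrt T\gamma_T$ and its communication cost is $\tilde O(N^2\gamma_T^3)$, where $\gamma_T$ is the maximum information gain. The existing analysis needs an inductive spectral approximation of the data and two arguments over epochs. In this paper, we prove the guarantee with neither. The dictionary is accurate because the Gram–Schmidt directions it accepts are orthonormal, and one telescoping sum controls both regret and communication. The proof keeps the original constants and imports only the Golden–Thompson inequality and the standard self-normalized bound.

## 1 Introduction

In distributed bandit learning, clients pool their observations through a server to reduce their total regret, while trying to transmit little. Kernel models make this hard, because their exact sufficient statistics grow with the data. Li et al. (2023) compress the statistics using a Nyström dictionary, which clients extend asynchronously by random sampling. Their main result, Theorem 4.5, bounds the regret and communication cost of this algorithm.

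Its proof faces two obstacles. First, the dictionary determines the later arms and sampling probabilities, which in turn determine the dictionary. Second, a client may act on an arbitrarily old model. The original analysis addresses these with ten quoted lemmas and seven intermediate ones.

We give a proof through three lemmas, based on two observations.

- **Accuracy needs no induction.** Whether or not the current dictionary is accurate, a point's sampling score dominates its squared distance to the dictionary's span, up to a fixed factor. The normalized residuals of accepted points are orthonormal, so their outer products sum to at most $I$. A supermartingale transfers this bound to the rejected points.
- **Regret and communication follow from one estimate.** Call an upload *stale* if the server's log-determinant has grown by more than one since that client's previous upload. By telescoping, each client has at most $2\gamma_T$ stale uploads. All other uploads together carry variance $O(\gamma_T)$.

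Two points in the original statement need care. Its communication bound fails for very large thresholds unless the regularizer in $\gamma_T$ is capped at $\lambda$, so we include this cap. Also, its analysis concerns the Nyström estimator on the current dictionary, which the server update in its equation 5 reproduces only approximately. Our theorem concerns that same estimator, in the full noise model. Appendix E explains both points. It also extends the theorem to the approximate update when the schedule is fixed and the noise is independent.

## 2 Related Works

The closest works are Li et al. (2023), its synchronous predecessor (Li et al., 2022), and the asynchronous linear bandit analysis of He et al. (2022). From He et al. we take two ideas: writing the server's noise as all noise minus the noise not yet uploaded, and paying the maximal regret on a few exceptional rounds. Our stale uploads replace their epochs, which build on the determinant doubling of Abbasi-Yadkori et al. (2011). Bounding the bias of a Nyström estimator by its projection error follows Calandriello et al. (2019) and Zenati et al. (2022).

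Projection error is usually deduced from spectral approximation by a reweighted sample (Musco & Musco, 2017; Calandriello et al., 2019). This is delicate when points depend on earlier coin tosses, because the normalizing covariance is then random. For example, the proof of Lemma 4.2 in Li et al. (2023) treats earlier coins as independent Bernoulli variables after conditioning on a history that contains them. Goranci et al. (2026) recently established spectral approximation for online leverage score sampling on adaptive streams, using a new Freedman inequality with an evolving normalization.

In comparison, we bound the projection error directly, with no reweighting and no normalizing covariance. Our supermartingale is an instance of the trace-exponential method (Ahlswede & Winter, 2002; Tropp, 2011). Sampling by squared residuals is familiar from low-rank approximation (Deshpande et al., 2006). Our contribution to this step is to apply the method to the unit residuals.

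## 3 Preliminaries

### 3.1 Problem Formulation

In round $t\in[T]$, client $i_t\in[N]$ picks $x_t\in\mathcal A_t\subseteq\mathbb R^d$ and observes $y_t=\theta_\star^\top\phi(x_t)+\eta_t$. Here $\phi$ is the feature map of a kernel $K$, and $\|\theta_\star\|\le S$. The arm sets are fixed in advance, and $\|\phi(x)\|\le L$ on $\mathcal A=\bigcup_t\mathcal A_t$. The active client may depend on the past. Given $(i_t,x_t)$ and the past, which includes the learner's earlier coin tosses, $\eta_t$ is zero-mean and $R$-sub-Gaussian.

Write $\phi_t=\phi(x_t)$. The regret is $R_T=\sum_t r_t$, where $r_t=\max_{x\in\mathcal A_t}\theta_\star^\top(\phi(x)-\phi_t)$. The communication cost $C_T$ counts the scalars exchanged with the server.

### 3.2 Kernel Ridge Regression & Nyström Approximation

After $k$ communications, let $\mathcal D_k\subseteq[T]$ be the uploaded rounds and $\mathcal S_k\subseteq\mathcal D_k$ the dictionary. Both are empty for $k=0$. Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{\phi_s:s\in\mathcal S_k\}$. Let $\Phi_k$ have rows $\phi_s^\top$ for $s\in\mathcal D_k$, and put $\tilde\Phi_k=\Phi_kP_k$. Define

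$$V_k=\lambda I+\Phi_k^\top\Phi_k,\qquad \tilde V_k=\lambda I+\tilde\Phi_k^\top\tilde\Phi_k,$$

$$\tilde\theta_k=\tilde V_k^{-1}\tilde\Phi_k^\top y_{\mathcal D_k},\qquad \tilde\sigma_k(x)=\|\phi(x)\|_{\tilde V_k^{-1}},$$

where $\|v\|_A^2=v^\top Av$. This is the primal form of equation 2 in Li et al. (2023). The *embedded statistics* $\tilde\Phi_k^\top\tilde\Phi_k$ and $\tilde\Phi_k^\top y_{\mathcal D_k}$ take at most $|\mathcal S_k|^2+|\mathcal S_k|$ scalars in an orthonormal basis of the dictionary's span.

## 4 Methodology

### 4.1 Algorithm

We recall Async-KernelUCB. Let $\underline k(t)$ be the index of the last communication of client $i_t$ before round $t$, or $0$ if there is none.

**Arm Selection** The client plays a maximizer of $\phi(x)^\top\tilde\theta_{\underline k(t)}+\alpha\tilde\sigma_{\underline k(t)}(x)$ over $\mathcal A_t$. It records $w_t=\tilde\sigma^2_{\underline k(t)}(x_t)$ and adds $t$ to its *pending set*.

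**Event-triggered Communication** The client communicates as soon as the sum of $w_s$ over its pending set exceeds $D$. For the $k$-th communication, denote the round by $t_k$ and this pending set by $\Delta\mathcal D_k$.

1. The client downloads $\mathcal S_{k-1}$ and the server's embedded statistics.
2. For each $s\in\Delta\mathcal D_k$, it tosses a new coin $q_s\in\{0,1\}$ with mean $p_s=\min\{1,\bar q\tilde\sigma_{k-1}^2(x_s)\}$. Points with $q_s=1$ join the dictionary, giving $\mathcal S_k$.
3. It uploads these points and the embedded statistics of $\Delta\mathcal D_k$. It then downloads the statistics of $\mathcal D_k=\mathcal D_{k-1}\cup\Delta\mathcal D_k$ and empties its pending set.

Let $B$ be the total number of communications. Each carries the dictionary's arms once and three sets of statistics, so

$$C_T\le B\big[3(|\mathcal S_B|^2+|\mathcal S_B|)+d|\mathcal S_B|\big].\tag{1}$$

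The trigger also guarantees

$$\sum_{s\in J}w_s\le D\quad\text{if $J$ is a pending set at the end of a round, or }J=\Delta\mathcal D_k\setminus\{t_k\}.\tag{2}$$

**Parameters** Throughout, $\epsilon,\delta\in(0,1)$, $D>0$, and $0<\lambda\le K(x,x)$ on $\mathcal A$. Set

$$\beta=\frac{1+\epsilon}{1-\epsilon},\qquad \ell=\ln\frac{2\sqrt2\,T}{\delta},\qquad \bar q=\frac{4\ell\beta(1+\epsilon/3)}{\epsilon^2},$$

$$\gamma_T=\sup_{z_1,\dots,z_T\in\mathcal A}\frac12\ln\det\Big(I+\frac{[K(z_s,z_t)]_{s,t}}{\min\{1,\beta D\}\,\lambda}\Big),$$

$$\alpha=\Big(1+\frac1{\sqrt{1-\epsilon}}\Big)\sqrt\lambda S+2R\big(\sqrt{1+N\beta D}+N\sqrt{2\beta D}\big)\sqrt{\ln(1/\delta)+\gamma_T}.$$

These are exactly the original parameters when $\beta D\le1$. For $\beta D>1$, see Appendix E.1.

### 4.2 Analysis of Dictionary Accuracy and Size

We measure accuracy by the projection error, which is all that the later steps require.

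**Lemma 4.1** (Dictionary accuracy and size). *On an event $\mathcal E$ of probability at least $1-\delta/2$, every $k$ satisfies*

$$\|\Phi_k-\tilde\Phi_k\|\le\epsilon\sqrt\lambda,\qquad \beta^{-1}V_k\preceq\tilde V_k\preceq\beta V_k,\tag{3}$$

*and $|\mathcal S_k|\le12\beta(1+\beta D)\bar q\gamma_T$.*

To see the idea, let $u_s$ be the unit direction that $\phi_s$ would add to the dictionary's span. Then $\sum q_su_su_s^\top\preceq I$ always holds. Its predictable counterpart $\sum p_su_su_s^\top$ therefore has norm $O(\ell)$ with high probability. After scaling by $\lambda/\bar q$, that matrix dominates the covariance of the discarded residuals. Appendix B gives the proof.

### 4.3 Analysis of Regret and Communication Cost

Small projection error yields a confidence ellipsoid with the original radius (proof in Appendix C).

**Lemma 4.2** (Confidence ellipsoid). *With probability at least $1-2\delta$, the event $\mathcal E$ holds and $\|\tilde\theta_k-\theta_\star\|_{\tilde V_k}\le\alpha$ for all $k$.*

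It remains to account for old models. Let $k^-=\underline k(t_k)$ be the previous communication of the client that makes communication $k$. Call $k$ *stale* if $\ln\det(V_{k^-}^{-1}V_k)>1$, and *fresh* otherwise.

**Lemma 4.3** (Stale and fresh communications). *At most $2N\gamma_T$ communications are stale. On $\mathcal E$,*

$$\sum_{k\text{ fresh}}\ \sum_{s\in\Delta\mathcal D_k}w_s\le2e\beta\gamma_T .$$

Both halves of the main theorem follow from this lemma (proofs in Appendix D).

**Theorem 4.4** (Theorem 4.5 of Li et al., 2023). *With probability at least $1-2\delta$, the following hold simultaneously:*

$$R_T\le4N\gamma_TLS+4\sqrt2\,\alpha\sqrt{T\beta(1+N\beta D)\gamma_T},$$

$$C_T\le2\gamma_T(N+4\beta/D)\big[3(|\mathcal S_B|^2+|\mathcal S_B|)+d|\mathcal S_B|\big],$$

$$|\mathcal S_B|\le12\beta(1+\beta D)\bar q\gamma_T .$$

*The last two bounds hold with probability at least $1-\delta/2$. For $D=1/N^2$ and fixed $\epsilon,\delta,\lambda,R,d$, we obtain*

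$$R_T=O\big(N\gamma_TLS+\sqrt T(S\sqrt{\gamma_T}+\gamma_T)\big),\qquad C_T=\tilde O(N^2\gamma_T^3).$$

The main text of Li et al. (2023) has the larger factor $1+N\beta(L^2/\lambda+D)$ in place of $1+N\beta D$ in the regret bound. We prove the stronger form, which appears in their appendix.

## Conclusions

The guarantee for Async-KernelUCB needs neither a spectral sparsifier nor a division of time into epochs. The projection error bound uses only that the dictionary grows and that sampling scores dominate squared residuals, so it also applies to other incremental Nyström schemes with these properties. We leave open whether the approximate server update of Appendix E.2 attains the same constants under adaptive schedules and dependent noise.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
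- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*, 2019.
- A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.*, 1965.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- J. He, T. Wang, Y. Min, and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. arXiv:2207.03106, 2022.
- C. Li, H. Wang, M. Wang, and H. Wang. Communication efficient distributed learning for kernelized contextual bandits. *NeurIPS*, 2022.
- C. Li, H. Wang, M. Wang, and H. Wang. Learning kernelized contextual bandits in a distributed and asynchronous environment. *ICLR*, 2023.
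- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.*, 1965.
- J. A. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report, 2011.
- H. Zenati, A. Bietti, E. Diemert, J. Mairal, M. Martin, and P. Gaillard. Efficient kernel UCB for contextual bandits. *AISTATS*, 2022.

## A Technical Lemmas

**Lemma A.1** (Golden, 1965; Thompson, 1965). *Real symmetric matrices satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*

**Lemma A.2** (Theorem 1 of Abbasi-Yadkori et al., 2011). *Given a filtration, let $X_t\in\mathbb R^n$ be predictable, and let $\eta_t$ be adapted and conditionally $R$-sub-Gaussian. Fix $W\succ0$ and put $G_t=\sum_{s\le t}X_sX_s^\top$. With probability at least $1-\delta'$, for all $t$,*

$$\Big\|\sum_{s\le t}\eta_sX_s\Big\|^2_{(W+G_t)^{-1}}\le R^2\big[2\ln(1/\delta')+\ln\det(I+W^{-1}G_t)\big].$$

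**Lemma A.3.** *For $A\succ0$, $G\succeq0$ and $g=\ln\det(I+A^{-1}G)$,*

$$A+G\preceq e^gA,\qquad \operatorname{tr}\big((A+G)^{-1}G\big)\le g\le\operatorname{tr}(A^{-1}G)\le e^g-1 .$$

*Proof.* Let $\mu_j\ge0$ be the eigenvalues of $A^{-1/2}GA^{-1/2}$. Use $\mu_j/(1+\mu_j)\le\ln(1+\mu_j)\le\mu_j$ and $1+\sum_j\mu_j\le\prod_j(1+\mu_j)=e^g$. ∎

**Coordinates** Running Gram–Schmidt on $\phi_1,\phi_2,\dots$ represents them isometrically in $\mathbb R^T$, and the coordinates of $\phi_t$ depend only on $x_1,\dots,x_t$. We apply the lemmas above in these coordinates. On the orthogonal complement of the played features, $V_k=\tilde V_k=\lambda I$, so comparisons between them extend to the whole feature space.

**Notation** For $J\subseteq[T]$, let $G(J)=\sum_{s\in J}\phi_s\phi_s^\top$. Let $g_k=\ln\det(V_{k-1}^{-1}V_k)\ge0$. By the definition of $\gamma_T$,

$$\sum_{k=1}^Bg_k\le\ln\det\big(I+G([T])/\lambda\big)\le2\gamma_T.\tag{4}$$

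Since $\operatorname{tr}G([T])\ge\lambda T$, Lemma A.3 also gives $2\gamma_T\ge\ln(1+T)$. In particular, $\gamma_T\ge1/3$.

## B Proof of Lemma 4.1 in Section 4.2

*Bounding the projection error.* List the coin tosses in the order of the communications, and by round within a communication. For the toss of $q_s$, let $\xi_s$ be the component of $\phi_s$ orthogonal to all previously accepted features. Put $u_s=\xi_s/\|\xi_s\|$, with $u_s=0$ if $\xi_s=0$. Both $p_s$ and $u_s$ are known before the toss. Pad the list to length $T$ with idle steps having $p=q=0$ and $u=0$.

The nonzero accepted $u_s$ are orthonormal, so

$$\sum_sq_su_su_s^\top\preceq I.\tag{5}$$

Let $H$ be the running sum of $a_su_su_s^\top$, where $a_s=\frac35p_s-q_s$. Since $\exp(a_su_su_s^\top)=I+(e^{a_s}-1)u_su_s^\top$, Lemma A.1 gives

$$\operatorname{tr}e^{H+a_su_su_s^\top}\le\operatorname{tr}e^H+(e^{a_s}-1)\,u_s^\top e^Hu_s .$$

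Given everything before the toss, the mean of $e^{a_s}$ is $e^{3p_s/5}\big(1-(1-e^{-1})p_s\big)$. This is at most $1$, because $1-e^{-1}>3/5$. Thus $\operatorname{tr}e^H$ is a supermartingale starting at $T$.

By Markov's inequality, with probability at least $1-\delta/4$ the final sum satisfies $H\preceq\ln(4T/\delta)I$. Adding (5) and using $\ell\ge1$, we get

$$\sum_sp_su_su_s^\top\preceq\tfrac53\big(\ell+1+\ln\sqrt2\big)I\preceq4\ell I .$$

Now take a rejected $s\in\Delta\mathcal D_k$, so that $p_s<1$. The operator $\tilde V_{k-1}$ commutes with $P_{k-1}$ and equals $\lambda I$ on its kernel. Hence

$$p_s=\bar q\,\phi_s^\top\tilde V_{k-1}^{-1}\phi_s\ge\frac{\bar q}\lambda\|(I-P_{k-1})\phi_s\|^2\ge\frac{\bar q}{\lambda}\|\xi_s\|^2 .$$

Combining the last two displays,

$$\sum_{s\text{ rejected}}\xi_s\xi_s^\top\preceq\frac{4\ell}{\bar q}\lambda I\preceq\epsilon^2\lambda I.\tag{6}$$

For any $k$ and $s\in\mathcal D_k$, the vector $(I-P_k)\phi_s$ is zero if $s$ was accepted, and equals $(I-P_k)\xi_s$ otherwise. So (6) gives $\|\Phi_k-\tilde\Phi_k\|\le\epsilon\sqrt\lambda$ for all $k$ at once.

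The norms $\|v\|_{V_k}=\|(\Phi_kv,\sqrt\lambda v)\|$ and $\|v\|_{\tilde V_k}=\|(\tilde\Phi_kv,\sqrt\lambda v)\|$ therefore differ by at most $\epsilon\sqrt\lambda\|v\|$. Each is at least $\sqrt\lambda\|v\|$, so they are within a factor $1+\epsilon\le\sqrt\beta$ of each other. This proves (3).

*Bounding the size.* The conditional mean of $e^{q_s-2p_s}$ is $e^{-2p_s}(1+(e-1)p_s)\le1$. By Markov's inequality, with probability at least $1-\delta/4$,

$$|\mathcal S_B|\le2\sum_sp_s+\ln(4/\delta).$$

Let $\mathcal E$ be the event that this inequality and (6) both hold. By (3),

$$\tilde V_{k-1}^{-1}\preceq\beta V_{k-1}^{-1}\preceq\beta V_{k^-}^{-1}\preceq\beta^2\tilde V_{k^-}^{-1}.$$

This gives two bounds, the first by Lemma A.3 and the second by (2) and $p_{t_k}\le1$:

$$\sum_{s\in\Delta\mathcal D_k}p_s\le\min\big\{\bar q\beta(e^{g_k}-1),\ 1+\bar q\beta^2D\big\}\le2\bar q\beta(1+\beta D)g_k .$$

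For the last step, use the first bound when $g_k\le1$, where $e^{g_k}-1\le2g_k$, and the second otherwise. Summing with (4), and using $\ln(4/\delta)\le\bar q\le3\bar q\gamma_T$, we get $|\mathcal S_k|\le|\mathcal S_B|\le11\beta(1+\beta D)\bar q\gamma_T$. ∎

## C Proof of Lemma 4.2 in Section 4.3

We may assume $\delta<1/2$. Put $\Gamma=\ln(1/\delta)+\gamma_T$ and $m(J)=\sum_{s\in J}\eta_s\phi_s$. The definition of $\tilde\theta_k$ gives

$$\tilde V_k(\tilde\theta_k-\theta_\star)=\tilde\Phi_k^\top(\Phi_k-\tilde\Phi_k)\theta_\star-\lambda\theta_\star+P_k\,m(\mathcal D_k).$$

Take the inner product with any $v$ such that $\|v\|_{\tilde V_k}=1$. Each of $\|\tilde\Phi_kv\|$, $\sqrt\lambda\|v\|$ and $\|P_kv\|_{V_k}$ is at most $1$. So on $\mathcal E$,

$$\|\tilde\theta_k-\theta_\star\|_{\tilde V_k}\le(1+\epsilon)\sqrt\lambda S+\|m(\mathcal D_k)\|_{V_k^{-1}}.\tag{7}$$

*Concentration.* Apply Lemma A.2 to all rounds, with $W=\lambda I$ and $\delta'=\delta/2$. By (4), for all $t$,

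$$\|m([t])\|^2_{(\lambda I+G([t]))^{-1}}\le R^2[2\ln(2/\delta)+2\gamma_T]\le4R^2\Gamma.\tag{8}$$

A pending set starts at a random round, so we cover every possible start. Fix $a\in[T]$ and condition on the history just before $\eta_a$ is drawn. This fixes $W_a=\beta DV_{\underline k(a)}$. Apply Lemma A.2 to $X_s=\phi_s\mathbf 1\{i_s=i_a\}$ for $s\ge a$, with $\delta'=\delta/T$, and bound the log-determinant by the trace. For every set $J=\{s\in[a,t]:i_s=i_a\}$, this gives

$$\|m(J)\|^2_{(W_a+G(J))^{-1}}\le R^2\big[2\ln(T/\delta)+\operatorname{tr}(W_a^{-1}G(J))\big].\tag{9}$$

With probability at least $1-2\delta$, the event $\mathcal E$, (8), and all instances of (9) hold together.

*Removing the pending data.* Fix $k\ge1$, and let $J_1,\dots,J_N$ be the pending sets at the end of round $t_k$. A nonempty $J_i$ has the form in (9) with $a=\min J_i$, and all its rounds use the model with index $\underline k(a)\le k$. By (2) and (3), $\operatorname{tr}(W_a^{-1}G(J_i))\le1$. This has two consequences.

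First, the right side of (9) is at most $4R^2\Gamma$, since $\ln T\le2\gamma_T$ and $1\le2\ln(1/\delta)$. Second, $G(J_i)\preceq W_a\preceq\beta DV_k$, and hence

$$W_a+G(J_i)\preceq2\beta DV_k,\qquad \lambda I+G([t_k])\preceq(1+N\beta D)V_k .$$

Since $m(\mathcal D_k)=m([t_k])-\sum_im(J_i)$, the triangle inequality gives

$$\|m(\mathcal D_k)\|_{V_k^{-1}}\le2R\sqrt\Gamma\,\big(\sqrt{1+N\beta D}+N\sqrt{2\beta D}\big).$$

For $k=0$ the left side is zero. In either case, the right side of (7) is at most $\alpha$. ∎

## D Proof of Theorem 4.4 in Section 4.3

*Proof of Lemma 4.3.* Over the communications of one client, the nonnegative numbers $\ln\det(V_{k^-}^{-1}V_k)$ telescope. By (4), their sum is at most $2\gamma_T$, so at most $2\gamma_T$ of them exceed $1$.

If $k$ is fresh, Lemma A.3 gives $V_k\preceq eV_{k^-}$. Together with (3), this yields $\tilde V_{k^-}^{-1}\preceq e\beta V_k^{-1}$. By Lemma A.3 again,

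$$\sum_{s\in\Delta\mathcal D_k}w_s\le e\beta\operatorname{tr}\big(V_k^{-1}G(\Delta\mathcal D_k)\big)\le e\beta g_k .$$

Sum over fresh $k$ and use (4). ∎

### D.1 Communication Cost

Every communication has $\sum_{s\in\Delta\mathcal D_k}w_s>D$. On $\mathcal E$, Lemma 4.3 therefore allows at most $2e\beta\gamma_T/D$ fresh communications, so $B\le2\gamma_T(N+e\beta/D)$. The bounds on $C_T$ and $|\mathcal S_B|$ follow from (1) and Lemma 4.1.

### D.2 Cumulative Regret

Work on the event of Lemma 4.2. Every arm's estimated reward is then within $\alpha\tilde\sigma_{\underline k(t)}(x)$ of its mean, so the selection rule gives $r_t\le2\alpha\sqrt{w_t}$. We also always have $r_t\le2LS$.

Charge $2LS$ to each round $t_k$ with $k$ stale, for a total of at most $4N\gamma_TLS$. Every other round belongs to a fresh upload, to $\Delta\mathcal D_k\setminus\{t_k\}$ for a stale $k$, or to one of the $N$ final pending sets. By Lemma 4.3 and (2), the sum of $w_t$ over these rounds is at most

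$$2e\beta\gamma_T+2N\gamma_TD+ND\le(6\beta+5ND)\gamma_T .$$

Cauchy–Schwarz now gives

$$R_T\le4N\gamma_TLS+2\alpha\sqrt{T(6\beta+5ND)\gamma_T}.$$

Since $6\beta+5ND\le8\beta(1+N\beta D)$, the stated bound follows. For $D=1/N^2$ we have $\alpha=O(S+\sqrt{\gamma_T})$, $B=O(N^2\gamma_T)$ and $|\mathcal S_B|=O(\ell\gamma_T)$, which give the asymptotic rates. ∎

## E Remarks on the Original Statement

The proof of Theorem 4.4 does not use this appendix.

### E.1 The Regularizer in the Information Gain

Li et al. (2023) define $\gamma_T$ with regularizer $\beta D\lambda$ for every $D$. With that definition, the communication bound fails for large $D$.

Take $N=d=\lambda=1$, $\beta=4$, $K(x,x')=\mathbf 1\{x=x'\}$, $\mathcal A_t=\{t\}$ and $D=T-1$. The only communication occurs in round $T$ and accepts all $T$ points, so $C_T\ge T^2$. The uncapped information gain is at most $T/(8(T-1))$, so the claimed bound is at most $(3/4+o(1))T^2$.

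The factor $\min\{1,\beta D\}$ corrects this, and He et al. (2022) use an analogous cap. It changes nothing when $\beta D\le1$. Otherwise it increases $\gamma_T$ by a factor of at most $\beta D$, so the rates for $D=1/N^2$ are unaffected.

### E.2 The Server Update

Equation 5 of Li et al. (2023) updates stored statistics by a change of coordinates into the enlarged dictionary. This cannot restore a component that was discarded at upload. For $s\in\Delta\mathcal D_j$ with $j\le k$, the server thus holds the statistics of $P_j\phi_s$, whereas the analyzed estimator uses $P_k\phi_s$. Our argument covers this variant under an additional assumption.

**Proposition E.1.** *Suppose the schedule $(i_t)$ and the tie-breaking rule are fixed in advance, and the noises are independent of each other and of the sampling randomness. Then Theorem 4.4 also holds when row $s\in\Delta\mathcal D_j$ of $\tilde\Phi_k$ is $(P_j\phi_s)^\top$.*

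*Proof.* The rows of $\tilde\Phi_k$ still lie in the range of $P_k$, so the proof of (6) is unchanged. Put $\rho^2=4\ell/\bar q=\epsilon^2/(\beta(1+\epsilon/3))$.

An accepted row has no error. A rejected row $s\in\Delta\mathcal D_j$ has error $\xi_s-(P_j-P_{j-1})\xi_s$. By (6), for every $v$,

$$\sum_j\sum_{\substack{s\in\Delta\mathcal D_j\\ \text{rejected}}}\big(\xi_s^\top(P_j-P_{j-1})v\big)^2\le\rho^2\lambda\sum_j\|(P_j-P_{j-1})v\|^2\le\rho^2\lambda\|v\|^2 .$$

Hence $\|\Phi_k-\tilde\Phi_k\|\le2\rho\sqrt\lambda$. With $c=1+2\rho+4\rho^2$, the inequality $(a+2\rho b)^2+b^2\le c(a^2+b^2)$ then gives $c^{-1}V_k\preceq\tilde V_k\preceq cV_k$.

We have $c\le\beta$, because $\rho\le\epsilon/(1+\epsilon)$ implies

$$c-1\le\frac{2\epsilon(1+3\epsilon)}{(1+\epsilon)^2}\le\frac{2\epsilon}{1-\epsilon}.$$

We also have $c\le2$ and $2\rho\le1$, because $4\epsilon(1-\epsilon)\le1$ implies

$$4\rho^2\le\frac{\epsilon}{(1+\epsilon)(1+\epsilon/3)}\le\frac38 .$$

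The dictionary size bound and Lemma 4.3 therefore hold as before, and (7) becomes

$$\|\tilde\theta_k-\theta_\star\|_{\tilde V_k}\le2\sqrt\lambda S+\|\tilde\Phi_k^\top\eta_{\mathcal D_k}\|_{\tilde V_k^{-1}}.$$

To bound the last term, reveal the noises in upload order. The coins and noises of the first $k-1$ uploads determine each client's arms up to its next trigger. The earliest trigger identifies $\Delta\mathcal D_k$, and its coins then determine $P_k$. None of this reads a noise variable outside $\mathcal D_{k-1}$. The stored rows are thus predictable in upload order, and by independence the noises remain conditionally $R$-sub-Gaussian.

Apply Lemma A.2 with Gram–Schmidt coordinates built in this order. With probability at least $1-\delta$, for all $k$,

$$\|\tilde\Phi_k^\top\eta_{\mathcal D_k}\|^2_{\tilde V_k^{-1}}\le R^2\big[2\ln(1/\delta)+\ln\det(\tilde V_k/\lambda)\big].$$

Finally, $\tilde V_j=\tilde V_{j-1}+P_jG(\Delta\mathcal D_j)P_j$. Since $P_j$ commutes with $\tilde V_{j-1}$, we have $P_j\tilde V_{j-1}^{-1}P_j\preceq\tilde V_{j-1}^{-1}\preceq2V_{j-1}^{-1}$. Using $\ln(1+2x)\le2\ln(1+x)$, the $j$-th upload raises $\ln\det\tilde V$ by at most $2g_j$. So $\ln\det(\tilde V_k/\lambda)\le4\gamma_T$, and the noise term is at most $2R\sqrt\Gamma$. This gives Lemma 4.2, and Appendix D applies unchanged. ∎
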